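# Attribute-Efficient Learning with Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear prediction in $\mathbb R^d$ when only $k$ attributes of each training example may be read. For the absolute and hinge losses, the excess risk cannot be driven to zero, however many examples are available. The size of this precision limit has been open, with an exponential gap between the known bounds for the hinge loss. We show that for $d\ge 2k+2$ the limit is $\Theta(1/k)$ for both losses, and $e^{-\Theta(k)}$ for the logistic loss. When $d$ exceeds a fixed power of $k$, we also determine the minimax excess risk for the absolute and hinge losses at every sample size, up to universal constants. The rate is attained by a polynomial-time learner, whose guarantee holds for every convex Lipschitz loss.

## 1 Introduction

A linear predictor is usually trained on examples whose attributes are all visible. When each attribute must be measured separately, as with medical tests, it may be possible to obtain only a few of them per example. This situation is described by the *limited attribute observation* model (Ben-David and Dichterman, 1998; Cesa-Bianchi et al., 2011a). The learner receives $m$ labeled examples in $\mathbb R^d$ and may read $k$ attributes of its choice from each. Its predictor is then evaluated on complete examples.

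For the squared loss, the restriction only slows learning down, and an excess risk of $O(\sqrt{d/(km)})$ is attainable (Hazan and Koren, 2012). Bullins et al. (2016) discovered that the absolute and hinge losses behave differently. For these losses there is a *precision limit*, a positive excess risk that no sample size can overcome. In terms of $k$, their lower bound on the limit is of order $k^{-3/2}$ for the absolute loss and exponentially small for the hinge loss, while the guarantee of their algorithm decays like $k^{-1/2}$. They asked for these gaps to be closed, and for an understanding of other losses, such as the logistic loss.

In this work we show that the limit is of order $1/k$ for the absolute and hinge losses, so that neither of the earlier bounds is tight. For the logistic loss it is $e^{-\Theta(k)}$. We also obtain the finite sample rate. If $d$ is at least a fixed power of $k$, the minimax excess risk for the absolute and hinge losses is of order

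$$
\Psi(d,k,m)=\min\left\{1,\ \sqrt{\frac{d}{km}}+\Big(\frac{d}{k^2m}\Big)^{1/4}+\frac1{\sqrt{k\log(em)}}+\frac1k\right\}. \tag{1}
$$

Up to $m=d$ this is the rate for the squared loss. It is followed by a slower polynomial phase, a logarithmic phase, and the limit. In particular, an excess risk of order $1/k$ requires $\Theta(dk^2)+e^{\Theta(k)}$ examples.

Our learner has two components. The first is a nearly unbiased gradient estimate for a band-limited approximation of the loss. Its variance is exponential, and used alone it would multiply the dimension by an exponential factor. The second component removes this product. It finds a subspace of dimension polynomial in $k$ that contains a nearly optimal predictor, without losing a logarithmic factor in the sample size.

Several of our tools have appeared elsewhere. Cesa-Bianchi et al. (2011b) and Hazan and Koren (2012) estimate analytic functions of an inner product by products of random length, which meets the budget only in expectation. We use the Poisson version of this device (Bhanot and Kennedy, 1985). Sampling columns by their squared norms is due to Frieze et al. (2004). Sabato and Munos (2014) select examples by rejection sampling, with pilot estimates of second moments and a rescaling that preserves those moments; we use these operations on attributes. Kukliansky and Shamir (2015) use pilot estimates of attribute moments for the squared loss. Lower bounds by moment matching go back at least to Lepski et al. (1999), and their form on the Boolean cube is studied by Bogdanov et al. (2016). The last two terms of (1) also arise in estimating a population of coin biases (Vinayak et al., 2019).

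**Outline** Section 2 gives the setting. Section 3 analyzes a learner to which an oracle supplies a subspace. Section 4 removes the oracle and states the main upper bound, Theorem 4.1. Matching lower bounds are proved in Section 5, and the logistic loss is treated in Section 6.

## 2 Setting and Preliminaries

Examples $(x,y)$ are drawn independently from a distribution $\mathcal D$, with $x$ in the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. The loss $\ell(t,y)$ is convex and $1$-Lipschitz in $t$, and the risk of $w$ is $L(w)=\mathbb E\,\ell(w\cdot x,y)$. A learner sees the labels of $m$ examples and reads at most $k\le d$ attributes of each. Its choices may be adaptive and random. It outputs $\hat w$ with $\|\hat w\|\le B$. Define

$$
R(d,k,m)=\inf_{\text{learner}}\ \sup_{\mathcal D}\ \big(\mathbb E L(\hat w)-L_\star\big),\qquad L_\star=\min_{\|w\|\le B}L(w).
$$

The precision limit is $R(d,k,\infty)=\inf_m R(d,k,m)$.

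For the absolute loss $|t-y|$ we take $y\in[-1,1]$ and $B=1$. For the hinge loss $(1-yt)_+$ and the logistic loss $\log(1+e^{-yt})$ we take $y\in\{\pm1\}$ and $B=3$. Some $B>1$ is needed here, since the hinge loss is affine on $[-1,1]$. Lower bounds transfer to larger $B$ by shrinking $x$.

For upper bounds it suffices to consider the absolute loss with $B=1$. Indeed, replacing $\ell(t,y)$ by $\ell(Bt,y)/B$ reduces to $B=1$, at the cost of a factor $B$. Next, given $y$, draw $y'\in[-1,1]$ with distribution function $(1+\ell'(t,y))/2$ on $[-1,1)$, where $\ell'$ is the right derivative. On $[-1,1]$, the functions $\mathbb E[|t-y'|\mid y]$ and $\ell(t,y)$ differ by a constant. The learner can therefore use the absolute loss with the label $y'$.

We use the following form of the guarantee for projected gradient descent.

**Theorem 2.1** (Zinkevich, 2003). *Let $K\subseteq\mathbb B$ be closed and convex, with $0\in K$. Let $w_1=0$, and let $w_{i+1}$ be the projection of $w_i-g_i/(\sigma\sqrt m)$ onto $K$, where the random vectors $g_i$ satisfy $\mathbb E\|g_i\|^2\le\sigma^2$. Then for every $w\in K$,*
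$$\frac1m\sum_{i=1}^m\mathbb E\,[g_i\cdot(w_i-w)]\le\frac{\sigma}{\sqrt m}.$$

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Hilbert–Schmidt norm, and $\preceq$ is the semidefinite order. If $k$ is bounded, the output $0$ has excess risk $O(1/k)$. In Sections 3 and 4 we may thus assume that $k$ is even and at least $256$.

## 3 An Oracle Bound for a Known Subspace

Suppose that an oracle supplies a subspace $U$ of dimension $r\ge1$, with orthogonal projector $P$. Let $L_U=\min_{w\in U\cap\mathbb B}L(w)$. We run projected gradient descent on $U\cap\mathbb B$, with one example per step, and return the average iterate. At the point $w$, the gradient estimate is a product $\hat g\,\tilde x$. Its two factors are independent given the example, and each reads at most $k/2$ attributes.

The vector $\tilde x$ is the average of $k/2$ independent copies of $r\,x_jPe_j/P_{jj}$, where $j$ is drawn with probability $P_{jj}/r$. Given the example,

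$$
\mathbb E\tilde x=Px,\qquad \mathbb E\|\tilde x\|^2\le1+2r/k. \tag{2}
$$

The scalar $\hat g$ estimates the sign of the residual $t=w\cdot x-y$. As in Hazan and Koren (2012), draw $j$ with probability $w_j^2/\|w\|^2$ and set $Y=\|w\|^2x_j/w_j-y$, with $Y=-y$ if $w=0$. Then $\mathbb EY=t$ and $\mathbb EY^2\le4$. Let $Y_1,Y_2,\dots$ be independent copies. The *plug-in estimate* is the sign of the average of $k/2$ copies.

To go below the precision $k^{-1/2}$, fix $u\in[1,k/256]$ and put $\Omega=\sqrt{ku}$. Let $V$ have density proportional to $(\sin(v/4)/v)^4$. Then $\mathbb E|V|<\infty$, and the characteristic function $\chi$ of $V$ is a cubic spline supported on $[-1,1]$. Draw $T\sim\mathrm{Poisson}(k/16)$. The *Poisson estimate* is

$$
\hat g=\mathbb 1\{T\le k/2\}\cdot\frac2\pi\int_0^\Omega\chi(\omega/\Omega)\,\mathrm{Im}\,\Phi(\omega)\,\frac{d\omega}{\omega},
\qquad
\Phi(\omega)=\prod_{l=1}^T\Big(1+\frac{16\,\mathrm i\,\omega Y_l}{k}\Big).
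$$

No attributes are read for this estimate if $T>k/2$. The integrand is piecewise polynomial, so the integral can be computed in polynomial time. The following lemma is proved in Appendix A.

**Lemma 3.1.** *With $m$ examples, the output $\hat w$ satisfies*

*(a) for the plug-in estimate,* $\ \mathbb EL(\hat w)-L_U\lesssim \dfrac1{\sqrt k}+\sqrt{\dfrac{k+r}{km}}$;

*(b) for the Poisson estimate,* $\ \mathbb EL(\hat w)-L_U\lesssim \dfrac1{\sqrt{ku}}+e^{32u}\log k\,\sqrt{\dfrac{k+r}{km}}$.

The exponential factor in (b) multiplies a term that depends on $r$ and not on $d$. It remains to find a good subspace of small dimension from partial observations.

## 4 Learning without the Oracle

Fix $u\in[1,k/256]$, and set

$$
\epsilon=(ku)^{-1/2},\qquad n=\lceil ku^2\rceil,\qquad \lambda=k^5,\qquad \gamma=k^{-24}.
$$

Note that $\epsilon\ge1/k$ and $n\le k^3$. Let $\bar x_j=x_j\mathbb 1\{x_j^2\le\gamma\}$ be the part of $x$ made of small entries.

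Algorithm 1 selects a few attributes, called landmarks, and normalizes them. It estimates their correlations with all the attributes. The subspace is spanned by the estimated correlation vectors and by a small set of exceptional coordinates. Every stage uses fresh examples.

> **Algorithm 1**
>
> 1. For each $j\in[d]$, read $x_j$ on a new example, and put $j$ in the landmark set $\Lambda$ with probability $\lambda\bar x_j^2$. If $|\Lambda|>2\lambda$, set $U=\{0\}$ and go to step 5.
> 2. For each $j\in\Lambda$, let $s_j$ be the average of $\bar x_j^2$ over $k^3$ new examples. Define $z_j(x)=\bar x_j\mathbb 1\{\bar x_j^2\le k^2s_j\}/\sqrt{\lambda s_j}$, with $z_j=0$ if $s_j=0$.
> 3. Partition $[d]$ into $\lceil 2d/k\rceil$ blocks of size at most $k/2$. For each block $b$, take $n$ new examples. On each, read the block and form $\tilde z\in\mathbb R^\Lambda$, the average of $k/2$ independent copies of $|\Lambda|z_j(x)e_j$ with $j$ uniform in $\Lambda$. Let $\hat\Gamma_b$ be the average of $\tilde z\,\bar x_b^\top$. Concatenate these matrices into $\hat\Gamma\in\mathbb R^{\Lambda\times d}$.
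> 4. Put $j$ in $J$ if $\|\hat\Gamma e_j\|>k^{-15}$, or if $x_j^2>\gamma$ on one of the $n$ examples of its block. Let $U$ be spanned by the rows of $\hat\Gamma$ and by $\{e_j:j\in J\}$.
> 5. If $U=\{0\}$, return $0$. Otherwise run the learner of Lemma 3.1(b) on $U$ with the remaining examples.

**Theorem 4.1.** *Suppose that $m\le d$, or $m\ge d^2$, or $d\ge k^{40}$. For every convex $1$-Lipschitz loss there is a learner with*
$$\mathbb EL(\hat w)-L_\star\lesssim B\,\Psi(d,k,m)$$
*on every distribution. Given the labels $y'$ of Section 2, it runs in polynomial time. In particular, $R(d,k,\infty)\lesssim B/k$ for all $d\ge k$.*

The proof uses three lemmas. Regard functions of $x$ as elements of the Hilbert space $\mathcal H=L_2(\mathcal D)$. Define $X:\mathbb R^d\to\mathcal H$ by $Xv=v\cdot\bar x$, and $Z:\mathbb R^\Lambda\to\mathcal H$ by $Za=\sum_{j\in\Lambda} a_jz_j$. Let

$$
M=ZZ^*=\sum_{j\in\Lambda}z_j\otimes z_j,\qquad G=Z^*Z,\qquad \Gamma=Z^*X,\qquad W=(G+I/k)^{-1/2}.
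$$

Given steps 1 and 2, $\hat\Gamma$ is an unbiased estimate of $\Gamma$. We first show that the landmarks dominate the attributes. Some of the estimates $s_j$ may be far too small, because the attributes can have heavy tails. Averaging over the $s_j$ avoids any need for them to be accurate.

**Lemma 4.2.** *With probability $1-O(1/k)$, the following hold:*

*(i)* $|\Lambda|\le2\lambda$;

*(ii)* $\|z_j\|_{\mathcal H}^2\le2/\lambda$ *for all* $j\in\Lambda$;

*(iii)* $XX^*\preceq4(M+\epsilon^2I)$.

*Proof.* Let $\sigma_j^2=\mathbb E\bar x_j^2$, so that $\sum_j\sigma_j^2\le1$. The events $j\in\Lambda$ are independent and have probabilities $\lambda\sigma_j^2$. By Chebyshev's inequality, (i) fails with probability at most $1/\lambda$. For the rest of the proof, imagine that $s_j$ is drawn for every $j\in[d]$, independently of $\Lambda$.

The function $\varphi(s)=\mathbb E\min\{\bar x_j^2/s,k^2\}$ is continuous and nonincreasing on $(0,\infty)$, and tends to $0$. If $s_j>0$, then $\lambda\|z_j\|^2_{\mathcal H}\le\varphi(s_j)\le k^2$. If $\varphi$ ever exceeds $2$, fix $s_0$ with $\varphi(s_0)=2$. The event $\lambda\|z_j\|_{\mathcal H}^2>2$ forces $s_j<s_0$. In that case, the sample average of $\min\{\bar x_j^2/s_0,k^2\}$ is less than half of its mean. By Chernoff's bound this has probability at most $e^{-k/4}$. Hence (ii) fails with probability at most $\lambda e^{-k/4}$, and $\mathbb E\|z_j\|_{\mathcal H}^4\lesssim\lambda^{-2}$.

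For (iii), define
$$\pi_j(x)=\mathbb P_{s_j}(\bar x_j^2>k^2s_j),\qquad x_j^\circ=\mathbb E_{s_j}\big[\sqrt{\lambda s_j}\,z_j\big]=\bar x_j(1-\pi_j).$$
Since $\mathbb Es_j=\sigma_j^2$, the Cauchy–Schwarz inequality gives, for every $f\in\mathcal H$,

$$
\sum_j\langle f,x_j^\circ\rangle^2\le\sum_j\lambda\sigma_j^2\,\mathbb E\langle f,z_j\rangle^2=\langle f,(\mathbb EM)f\rangle. \tag{3}
$$

Consider a test value $\bar x_j^2$ together with the $k^3$ values that define $s_j$. The inequality $\bar x_j^2>k^2s_j$ says that the test value exceeds a fraction $1/(k+1)$ of the total of these $k^3+1$ values. At most $k$ of them can do so. By exchangeability, $\mathbb E\pi_j\le k^{-2}$. Therefore, for every $v$,

$$
\mathbb E\big(v\cdot(\bar x-x^\circ)\big)^2\le\mathbb E\Big[\|x\|^2\sum_jv_j^2\pi_j^2\Big]\le\|v\|^2/k^2.
$$

Together with (3), this gives $XX^*\preceq2\,\mathbb EM+2k^{-2}I$. Finally, by independence,
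$$\mathbb E\|M-\mathbb EM\|_F^2\le\sum_j\lambda\sigma_j^2\,\mathbb E\|z_j\|_{\mathcal H}^4\lesssim k^{-5}.$$
Thus $\|M-\mathbb EM\|\le k^{-2}$ with probability $1-O(1/k)$. Since $k^{-2}\le\epsilon^2$, (iii) follows. ∎

The second lemma controls step 3.

**Lemma 4.3.** *We have $\mathbb E\dim U\lesssim k^{37}$. Moreover, given any outcome of steps 1 and 2 that satisfies (i) and (ii), with probability $1-O(1/k)$,*
$$\|W(\hat\Gamma-\Gamma)\|\le3/\sqrt n. \tag{4}$$

*Proof.* If (i) fails, then $\dim U=0$. Otherwise $z_j^2\le k^2/\lambda$ gives $\|\tilde z\|^2\le4k^7$, and so $\mathbb E\|\hat\Gamma\|_F^2\le4k^7$. Let $\beta_j=\mathbb P(x_j^2>\gamma)$, and note that $\sum_j\beta_j\le1/\gamma$. Then
$$\mathbb E\dim U\le2\lambda+4k^7\cdot k^{30}+n/\gamma\lesssim k^{37}.$$

Now assume (i) and (ii), and write $N=\hat\Gamma-\Gamma$. We have
$$\mathbb E\tilde z\tilde z^\top\preceq G+\frac{2|\Lambda|}k\,\mathrm{diag}\big(\|z_j\|_{\mathcal H}^2\big)\preceq G+\frac8kI.$$
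The joint law of $(x,\tilde z)$ is the same in every block, and $\sum_b\|\bar x_b\|^2\le1$. Hence

$$
\mathbb ENN^\top\preceq\frac1n\sum_b\mathbb E\big[\|\bar x_b\|^2\,\tilde z\tilde z^\top\big]\preceq\frac1n\Big(G+\frac8kI\Big).
$$

The matrix $NN^\top=\sum_bN_bN_b^\top$ is a sum of independent terms. Since $\|\bar x_b\|^2\le k\gamma/2$, we have $\|N_b\|_F^2\le8k^8\gamma$. Also $\sum_b\mathbb E\|N_b\|_F^2\le4k^7$. It follows that
$$\mathbb E\|NN^\top-\mathbb ENN^\top\|_F^2\le\sum_b\mathbb E\|N_b\|_F^4\le32k^{-9}.$$
With probability at least $1-32/k$, the deviation is at most $k^{-4}\le1/(kn)$. On this event $NN^\top\preceq(9/n)(G+I/k)$, which is (4). ∎

The third lemma shows that $U$ can take the place of the oracle's subspace.

**Lemma 4.4.** $\mathbb EL_U-L_\star\lesssim\epsilon$.

*Proof.* We always have $L_U-L_\star\le1$, so the failure events of Lemmas 4.2 and 4.3 contribute $O(1/k)$. Assume that (i)–(iii) and (4) hold. Let $w_\star$ minimize $L$ on $\mathbb B$, and let $Q$ project onto the coordinates outside $J$. Put $\nu=n^{-1/2}$ and $A=W\hat\Gamma Q$, and define

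$$
v=\nu^2(A^\top A+\nu^2I)^{-1}Qw_\star,\qquad
w'=w_\star-v=(I-Q)w_\star+A^\top(AA^\top+\nu^2I)^{-1}Aw_\star.
$$

The last expression shows that $w'\in U$. Since $Q$ commutes with $A^\top A$, the map $w_\star\mapsto v$ is symmetric with spectrum in $[0,1]$. Hence $v,w'\in\mathbb B$ and $Qv=v$. By the Lipschitz property,

$$
L_U-L_\star\le\|Xv\|_{\mathcal H}+\|v\cdot(x-\bar x)\|_{\mathcal H}. \tag{5}
$$

Let $f=Xv$. We have $\|Av\|\le\nu$, so (4) gives $\|W\Gamma v\|\le4\nu$. Since $\Gamma v=Z^*f$, this means that
$$\langle f,M(M+I/k)^{-1}f\rangle\le16/n.$$
By (iii), $\|(M+\epsilon^2I)^{-1/2}X\|\le2$, and so $\langle f,(M+\epsilon^2I)^{-1}f\rangle\le4$. For every $\mu\ge0$, the identity $u\epsilon^2=1/k$ gives

$$
1=\frac\mu{\mu+\epsilon^2}+\frac{\epsilon^2}{\mu+\epsilon^2}\le\frac{u\mu}{\mu+1/k}+\frac{\epsilon^2}{\mu+\epsilon^2}.
$$

Applying this to the spectrum of $M$ yields $\|f\|_{\mathcal H}^2\le16u/n+4\epsilon^2\le20\epsilon^2$.

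For the second term of (5), note that for $j\notin J$,
$$|w_j'|\le\|Ae_j\|/\nu\le k^{1/2}\cdot k^{-15}\cdot k^{3/2}=k^{-13}.$$
By the Cauchy–Schwarz inequality and $\sum_j\beta_j\le k^{24}$,

$$
\|v\cdot(x-\bar x)\|_{\mathcal H}^2\le\sum_{j\notin J}v_j^2\beta_j\le2\sum_jw_{\star,j}^2\,\beta_j\mathbb 1\{j\notin J\}+2k^{-2}.
$$

The vector $w_\star$ is fixed, and over step 3 we have $\beta_j\mathbb P(j\notin J)\le\beta_j(1-\beta_j)^n\le1/n\le\epsilon^2$. The right-hand side thus has expectation at most $4\epsilon^2$. ∎

*Proof of Theorem 4.1.* By Section 2, we may take the absolute loss with $B=1$. If $\Psi=1$, return $0$. Otherwise set
$$u=c\min\{\sqrt{m/d},\ \log(em),\ k\}$$
for a small universal $c>0$. Then $\epsilon=(ku)^{-1/2}\lesssim\Psi$.

If $u<1$, which includes the case $m\le d$, use Lemma 3.1(a) with $U=\mathbb R^d$. The excess risk is $O(\epsilon+\sqrt{d/(km)})=O(\Psi)$.

Let $u\ge1$, so that $m\ge d\ge k$. If $m\ge d^2$, use Lemma 3.1(b) with $U=\mathbb R^d$, for which $r\le\sqrt m$. In the remaining case $d\ge k^{40}$, and we run Algorithm 1. Its first three steps use at most $d+2k^8+\lceil2d/k\rceil n\lesssim du^2$ examples, which is at most $m/2$ for small $c$. By Lemma 4.3, $\mathbb Er\lesssim k^{37}\le m^{37/40}$.

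In both cases $\mathbb EL_U-L_\star\lesssim\epsilon$, trivially or by Lemma 4.4. Lemma 3.1(b) and Jensen's inequality give

$$
\mathbb EL(\hat w)-L_\star\lesssim\epsilon\Big(1+\sqrt u\,e^{32u}\log(em)\,m^{-3/80}\Big).
$$

Since $u\le c\log(em)$, the bracket is bounded once $32c<3/80$. ∎

## 5 Optimality of the Rate

We now show that each term of (1) is necessary.

**Theorem 5.1.** *For the absolute loss and for the hinge loss:*

*(a) if $d\ge2k+2$, then $R(d,k,m)\gtrsim1/k+1/\sqrt{k\log(em)}$;*

*(b) if $d\ge k^2+3$, then $R(d,k,m)\gtrsim\Psi(d,k,m)$.*

Together with Theorem 4.1, this gives the characterization stated in the introduction.

**Corollary 5.2.** *For both losses, if $d\ge2k+2$ and $m\ge d^2$, then*
$$R(d,k,m)\asymp\frac1k+\frac1{\sqrt{k\log m}},\qquad\text{and in particular}\qquad R(d,k,\infty)\asymp\frac1k.$$
*If $d\ge k^{40}+3$, then $R(d,k,m)\asymp\Psi(d,k,m)$ for every $m$.*

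We first treat the absolute loss. In Lemmas 5.3 and 5.5 the comparator lies in $\mathbb B$, but the learner may output any vector of norm at most $2$. This slack is used for the hinge loss.

Let $q=2k$, let $\xi$ be uniform on $\{\pm1\}^q$, and let $S=\sum_j\xi_j$. Call a permutation-invariant function $h(\xi)$ *hidden* if

$$
\mathbb E|h|\le1\qquad\text{and}\qquad\mathbb E\big|\mathbb E[h\mid\xi_1,\dots,\xi_k]\big|\le\frac1{2m}.
$$

**Lemma 5.3.** *If $d\ge q$ and $h$ is hidden, then every learner has expected excess risk at least $\big|\mathbb E[h|S|]\big|/(16q)$ on some distribution.*

*Proof.* Let $\mu_+$ and $\mu_-$ have densities $\max\{h,0\}$ and $\max\{-h,0\}$ with respect to the uniform measure, with the remaining mass placed on the zero vector. Put $a_\pm=\mathbb E_{\mu_\pm}|S|/q$ and $a=(a_++a_-)/2$. Then $\Delta:=|a_+-a_-|=|\mathbb E[h|S|]|/q$.

Define $\mathcal D_\pm$ on the first $q$ coordinates. With probability $1/2$ the example is $(\xi/\sqrt q,\,0)$, where $\xi\sim\mu_\pm$. Otherwise it is $(a\mathbf 1/\sqrt q,\,a)$. For any $w$, let $\theta=w\cdot\mathbf 1/\sqrt q$. Averaging $w$ over permutations and using convexity,

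$$2L_\pm(w)\ge a_\pm|\theta|+a|\theta-1|,$$

with equality for $w=\theta\mathbf 1/\sqrt q$. The minimum risk is therefore $\min\{a,a_\pm\}/2$, and it is attained in $\mathbb B$. Also $L_+(w)+L_-(w)\ge a$. The two excess risks of any $w$ are thus nonnegative and sum to at least $\Delta/4$.

By permutation invariance, the learner's view can be simulated by answering the $i$-th distinct request to an example of the first kind with $\xi_i/\sqrt q$. The laws of $(\xi_1,\dots,\xi_k)$ under $\mu_+$ and $\mu_-$ are within total variation $1/(2m)$. The two laws of $\hat w$ are hence within $1/2$, and the expected excess risks sum to at least $\Delta/8$. ∎

The required function is an oscillation in $S$, localized near the kink of $|S|$. It is constructed in Appendix B.

**Lemma 5.4.** *For all $k,m\ge1$ there is a hidden $h$ with $\big|\mathbb E[h|S|]\big|\gtrsim1+\sqrt{k/\log(em)}$.*

Both dimension-dependent terms come from a single family of distributions.

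**Lemma 5.5.** *Let $d$ be even and let $\delta\in(0,1]$ satisfy $m\log\cosh(k\delta^2)\le d/128$. Every learner has expected excess risk at least $\delta/8-1/(2\sqrt d)$ on some distribution.*

*Proof.* Let $v\in\{\pm1\}^d$ have its first $d/2$ entries equal to $1$, and the others independent and uniform. Given $v$, an example is of one of two equally likely kinds:

- It is $(\xi/\sqrt d,\,0)$. Here a fresh uniform sign $\eta$ is drawn, and the $\xi_j\in\{\pm1\}$ are conditionally independent with means $\delta\eta v_j$.
- It is $(\delta d^{-1/2}\sum_{j\le d/2}e_j,\ \delta/2)$.

For a predictor $w$, put $a=d^{-1/2}\sum_{j\le d/2}w_j$ and $b=d^{-1/2}\sum_{j>d/2}v_jw_j$. Jensen's inequality, conditionally on $\eta$, gives
$$2L(w)\ge\delta|a+b|+\delta|a-1/2|\ge\delta(1/2+b).$$
The unit vector obtained from $v/\sqrt d$ by negating its second half has $a=1/2$ and $b=-1/2$. On examples of the first kind, its prediction has conditional mean zero and variance at most $1/d$. Hence $2L_\star\le1/\sqrt d$. It remains to show that $\mathbb Eb\ge-1/4$ for $w=\hat w$.

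Let $\zeta\in\{\pm1\}^k$ have independent entries of mean $\delta\eta$, given $\eta$. An example of the first kind can be simulated by answering the $i$-th distinct request, for attribute $j$, with $v_j\zeta_i/\sqrt d$. If $\zeta$ is made uniform instead, the law of the learner's view does not depend on $v$. With $\eta'$ an independent copy of $\eta$,

$$
\mathrm{KL}(\zeta\,\|\,\text{uniform})\le\log\big(1+\chi^2(\zeta\,\|\,\text{uniform})\big)=\log\mathbb E(1+\delta^2\eta\eta')^k\le\log\cosh(k\delta^2).
$$

By data processing, the mutual information satisfies $I(v;\hat w)\le d/128$. For fixed $w$ with $\|w\|\le2$ we have $\mathbb E_ve^{-\tau b}\le e^{2\tau^2/d}$. As in Russo and Zou (2016), the variational formula for relative entropy gives $-\tau\mathbb Eb\le I(v;\hat w)+2\tau^2/d$. Taking $\tau=d/16$ yields $\mathbb Eb\ge-1/4$. ∎

**Lemma 5.6.** *A hinge-loss learner in dimension $d+2$ with worst-case excess risk $\rho$ yields an absolute-loss learner in dimension $d$, with the same $k$ and $m$, output norm at most $2$, and excess risk at most $9\rho$.*

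*Proof.* Given $(x,y)$, choose $x'$ uniformly from
$$(x,-y,1)/\sqrt3,\qquad(0,1,0)/\sqrt3,\qquad(0,0,1)/\sqrt3.$$
Independently, label it $+1$ with probability $2/3$ and $-1$ otherwise. Each attribute of $x'$ requires at most one attribute of $x$. The expected hinge loss of a score $t$ is
$$\tfrac23(1-t)_++\tfrac13(1+t)_+\ge\tfrac23+\tfrac13|t-1|,$$
with equality for $t\ge-1$. Write a predictor of norm at most $3$ as $\sqrt3\,(w,\alpha,\beta)$, so that $\|w\|\le\sqrt3$. Its hinge risk is at least

$$
\tfrac23+\tfrac19\Big(\mathbb E|w\cdot x-\alpha y+\beta-1|+|\alpha-1|+|\beta-1|\Big)\ge\tfrac23+\tfrac19\,\mathbb E|w\cdot x-y|.
$$

Equality holds throughout when $\alpha=\beta=1$ and $w\in\mathbb B$, and these predictors are feasible. The new learner returns $w$. ∎

*Proof of Theorem 5.1.* By Lemma 5.6, it suffices to prove the bounds for the absolute loss on $d-2$ coordinates, with outputs of norm at most $2$. Part (a) follows from Lemmas 5.3 and 5.4.

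For (b), let $d'$ be the largest even integer not exceeding $d-2$. Then $d'\ge k^2$ and $d'\gtrsim d$. Since $\log\cosh z\le\min\{z,z^2/2\}$, Lemma 5.5 applies in dimension $d'$ with

$$
\delta=c\min\Big\{1,\ \max\big\{\sqrt{d/(km)},\ (d/(k^2m))^{1/4}\big\}\Big\}
$$

for a small universal $c$. It gives the lower bound $\delta/8-1/(2k)$. Adding a sufficiently large multiple of the bound in (a) proves (b). ∎

## 6 The Logistic Loss

The polynomial limit of Corollary 5.2 is caused by the kink in the loss. For the logistic loss the limit is still positive, but it is exponentially smaller. The proof is in Appendix C.

**Theorem 6.1.** *There are universal constants $c,C>0$ such that, for the logistic loss and $d\ge2k$,*
$$e^{-Ck}\le R(d,k,\infty)\le Ce^{-ck}.$$

Thus a precision of $\epsilon$ requires $\Theta(\log(1/\epsilon))$ attributes per example for the logistic loss, and $\Theta(1/\epsilon)$ for the hinge loss, when the dimension is large.

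## 7 Discussion

Some parameter ranges are not covered by our matching bounds. We have not optimized the exponent $40$. When $d<k^{40}$ and $d<m<d^2$, Lemma 3.1(a) attains $\Psi$ up to a factor $O(\sqrt{\log k})$, and we do not know the exact rate. The lower bounds on the precision limit assume that at most about half of the attributes are read, and the case of $k$ close to $d$ may behave differently. Finally, our lower bounds concern learners that output linear predictors, and Lemma 5.5 uses a bound on their norm. It would be interesting to know whether the term $(d/(k^2m))^{1/4}$ can be avoided by an improper learner.

## A Proof of Lemma 3.1

Let $w^\circ$ attain $L_U$. Condition on the current iterate $w$ and on the example, and put $t^\circ=w^\circ\cdot x-y$. By (2) and conditional independence,
$$\mathbb E[\hat g\,\tilde x\cdot(w-w^\circ)]=(t-t^\circ)\,\mathbb E\hat g.$$
Suppose that we always have

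$$
(t-t^\circ)\,\mathbb E\hat g\ge|t|-|t^\circ|-\alpha,\qquad\mathbb E\hat g^2\le\kappa^2. \tag{6}
$$

Theorem 2.1, with $\sigma^2=\kappa^2(1+2r/k)$, and the convexity of $L$ then give
$$\mathbb EL(\hat w)-L_U\le\alpha+\kappa\sqrt{(1+2r/k)/m}.$$

(a) Let $\bar Y$ be the average of the $k/2$ copies. Then $\mathrm{sign}(\bar Y)\,t\ge|t|-2|\bar Y-t|$, and $\mathbb E|\bar Y-t|\le\sqrt{8/k}$. Hence (6) holds with $\alpha\lesssim k^{-1/2}$ and $\kappa=1$.

(b) Let $\psi(t)=\mathbb E|t+V/\Omega|$. This function is convex, and it differs from $|t|$ by $O(1/\Omega)$. By Fourier inversion,
$$\psi'(t)=\frac2\pi\int_0^\Omega\chi(\omega/\Omega)\sin(\omega t)\,\frac{d\omega}\omega.$$
The generating function of the Poisson distribution gives
$$\mathbb E\Phi(\omega)=e^{\mathrm i\omega t},\qquad\mathbb E|\Phi(\omega)|^2=e^{16\omega^2\mathbb EY^2/k}\le e^{64\omega^2/k}.$$
For $\omega\le1$, the $L_2$ norm of $\mathrm{Im}\,\Phi(\omega)$ is therefore at most $|\sin\omega t|+(e^{64\omega^2/k}-1)^{1/2}\lesssim\omega$. For $1\le\omega\le\Omega$, it is at most $e^{32u}$.

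Let $\hat g_0$ be the Poisson estimate without the indicator. By Minkowski's inequality and Fubini's theorem, $(\mathbb E\hat g_0^2)^{1/2}\lesssim e^{32u}\log k$ and $\mathbb E\hat g_0=\psi'(t)$. Chernoff's bound gives $\mathbb P(T>k/2)\le e^{-k/2}$. Since $32u\le k/8$,
$$|\mathbb E\hat g-\psi'(t)|\le(\mathbb E\hat g_0^2)^{1/2}e^{-k/4}\lesssim e^{-k/8}\log k\lesssim1/\Omega.$$
Finally, $\psi'(t)(t-t^\circ)\ge\psi(t)-\psi(t^\circ)$ and $|t-t^\circ|\le2$. Hence (6) holds with $\alpha\lesssim1/\Omega$ and $\kappa\lesssim e^{32u}\log k$. ∎

## B Proof of Lemma 5.4

Let $F(\theta)=\mathbb E\cos(\theta S)=\cos^q\theta$, which is nonnegative because $q$ is even. From $|S|=\frac2\pi\int_0^\infty(1-\cos\theta S)\,\theta^{-2}d\theta$ we obtain

$$
\mathbb E[|S|\cos\omega S]=\frac2\pi\int_0^\infty\Big(F(\omega)-\frac{F(\omega+\theta)+F(\omega-\theta)}2\Big)\frac{d\theta}{\theta^2}. \tag{7}
$$

**A single frequency.** Suppose that $3/\sqrt q\le\omega\le\pi/2$. On $[\omega/2,3\omega/2]$ we have $\sin\theta\ge\sin(\omega/2)\ge1/\sqrt q$. Since $F''(\theta)=q\cos^{q-2}\theta\,(q\sin^2\theta-1)$, the function $F$ is convex there. The part $\theta\le\omega/2$ of the integral in (7) is thus nonpositive.

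On $\theta>\omega/2$, the term $F(\omega)$ contributes at most $2e^{-q\omega^2/2}/\omega\le0.07/(\sqrt q\,\omega^2)$ to the integral. When $|\theta-\omega|\le1/\sqrt q$, we have $F(\omega-\theta)\ge1/2$ and $2\omega/3\le\theta\le4\omega/3$. The subtracted terms therefore contribute at least $9/(32\sqrt q\,\omega^2)$. Hence

$$
\mathbb E[|S|\cos\omega S]\le-\frac1{8\sqrt q\,\omega^2}. \tag{8}
$$

**Localization.** Let $3/\sqrt q\le\omega_0\le\pi/3$. Let $\omega$ be $5\omega_0/4$ plus two independent variables uniform on $[-\omega_0/8,\omega_0/8]$, so that $\omega\in[\omega_0,3\omega_0/2]$. Define

$$
h_0=\frac{\sqrt q\,\omega_0}{68}\,\mathbb E_\omega\cos(\omega S)=\frac{\sqrt q\,\omega_0}{68}\cos\Big(\frac{5\omega_0S}4\Big)\Big(\frac{\sin(\omega_0S/8)}{\omega_0S/8}\Big)^2.
$$

Each value of $S$ has probability at most $1/\sqrt q$, and $\sum_{s\in\mathbb Z}\min\{1,64/(\omega_0s)^2\}\le34/\omega_0$. Together with (8), this gives

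$$
\mathbb E|h_0|\le1/2,\qquad\big|\mathbb E[h_0|S|]\big|\gtrsim1/\omega_0. \tag{9}
$$

**The constant term.** For large $q$, take $\omega_0=\pi/3$. Let $h_1$ be the part of degree at most $k$ in the multilinear expansion of $h_0$, and set $h=h_0-h_1$. This function is permutation-invariant, and $\mathbb E[h\mid\xi_1,\dots,\xi_k]=0$.

We have $e^{\mathrm i\omega S}=\prod_j(\cos\omega+\mathrm i\xi_j\sin\omega)$. Its part of degree at most $k$ has squared $L_2$ norm $\mathbb P(\mathrm{Bin}(q,\sin^2\omega)\le q/2)$. Since $\sin^2\omega\ge3/4$, Hoeffding's inequality bounds this by $e^{-q/8}$. Thus $\|h_1\|_2\lesssim\sqrt q\,e^{-q/16}$. As $\|S\|_2=\sqrt q$, (9) shows that for large $q$ the function $h$ is hidden and $|\mathbb E[h|S|]|\gtrsim1$.

For the finitely many remaining $q$, take $h=\cos(\pi S/2)=\pm\prod_j\xi_j$, which is hidden. Since $F(\pi/2)=0$, (7) shows that $\mathbb E[h|S|]<0$.

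**The logarithmic term.** Let $\tau=3\sqrt{\log(em)}$ and $\omega_0=\tau/\sqrt q$. If $\omega_0>\pi/3$, then $k/\log(em)\lesssim1$, and the preceding construction suffices. Otherwise take $h=h_0$. Averaging over the last $k$ coordinates gives
$$\big|\mathbb E[e^{\mathrm i\omega S}\mid\xi_1,\dots,\xi_k]\big|=\cos^k\omega\le e^{-\tau^2/4}.$$
Therefore $|\mathbb E[h\mid\xi_1,\dots,\xi_k]|\le\tau e^{-\tau^2/4}/68\le1/(2m)$, so $h$ is hidden. By (9), $|\mathbb E[h|S|]|\gtrsim\sqrt{k/\log(em)}$. The better of the two constructions proves the lemma. ∎

## C Proof of Theorem 6.1

Let $\phi(t)=\log(1+e^{-t})$.

**Upper bound.** The function $\phi$ is analytic in a neighborhood of $[-3,3]$. By Bernstein's theorem on analytic functions, some polynomial $p$ of degree $k$ is within $O(e^{-ck})$ of it on this interval. The map $w\mapsto\mathbb E\,p(y\,w\cdot x)$ is a polynomial in $w$. Its coefficients are determined by finitely many moments, each involving the label and at most $k$ attributes. Estimate each moment on its own share of the sample, and minimize the estimated polynomial over $\|w\|\le3$. As $m\to\infty$, the expected uniform estimation error tends to zero, leaving an excess risk of $O(e^{-ck})$.

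**Lower bound.** Use $q=2k$ coordinates and the label $y=1$. Let $w_0=\mathbf 1/\sqrt q$. Under $\mathcal D_\pm$, with probability $\rho$ the example is $x=\xi/\sqrt q$, where $\xi$ has density $1\pm\prod_j\xi_j$ on $\{\pm1\}^q$. Otherwise $x=w_0$. Any $k$ coordinates of $\xi$ are uniform, so $\hat w$ has the same law under both distributions.

Below, $\xi$ is uniform and $t=S/q$. By symmetry, the gradient of $(L_++L_-)/2$ at $w_0$ is
$$\big(\rho\,\mathbb E[t\phi'(t)]+(1-\rho)\phi'(1)\big)w_0.$$
We have $t\phi'(t)=-t/2+(t/2)\tanh(t/2)$, so $0<\mathbb E[t\phi'(t)]\le1/(4q)$, while $\phi'(1)<-1/4$. Choose $\rho\in[1/2,1]$ so that this gradient vanishes. Then $w_0$ minimizes $L_++L_-$.

The derivative of $L_\pm$ at $w_0$, in the direction $w_0$, is $\pm\rho\Delta$, where $\Delta=\mathbb E[t\phi'(t)\prod_j\xi_j]$. The partial fraction expansion of $\tanh$ gives

$$
\frac t2\tanh\frac t2=2\sum_{l\text{ odd}}\frac{t^2}{t^2+l^2\pi^2}=2\sum_{l\text{ odd}}\int_0^\infty l\pi e^{-l\pi\theta}(1-\cos\theta t)\,d\theta,
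$$

where $l$ ranges over the positive odd integers. Moreover, $\mathbb E[\cos(\theta t)\prod_j\xi_j]=(-1)^k\sin^q(\theta/q)$ has constant sign. Keeping only $l=1$ and $\theta\in[q,2q]$, we obtain

$$
|\Delta|\ge2\int_q^{2q}\pi e^{-\pi\theta}\sin^q(\theta/q)\,d\theta\ge e^{-O(k)}.
$$

Since $\phi''\le1/4$, a step of length $\rho|\Delta|\le1$ from $w_0$, in the appropriate direction, decreases $L_\pm$ by at least $\rho^2\Delta^2/2$. The step remains feasible. The two excess risks of any $w$ therefore sum to at least $\Delta^2/4$. As $\hat w$ has the same law in both cases, one of the expected excess risks is at least $\Delta^2/8\ge e^{-Ck}$. ∎
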